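# Biclustering with Many Classes under Second-Moment Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flynn and Perry showed that profile likelihood biclustering is consistent even when the data distribution is misspecified. Their theorem requires fixed numbers of classes, proportional dimensions, and a Lindeberg condition. We remove these requirements and give a necessary and sufficient condition for consistency of Lipschitz profile likelihood criteria. We also give a weaker condition that is necessary and sufficient for any consistent procedure to exist. Between the two conditions, the block means are lost in the noise, but a tournament among labelings still recovers the classes. For balanced classes, the tournament attains the minimax row and column error exponents up to constant factors. It needs only independent entries with bounded second moments, so it covers sparse, heteroscedastic, and heavy-tailed data.

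## 1. Introduction

Let $X=[X_{ij}]$ be an $m\times n$ data matrix whose rows fall into $K$ unknown classes and whose columns fall into $L$. For example, $X_{ij}$ might count the purchases of product $j$ by customer $i$. A large catalogue has many kinds of products and customers, and most counts are zero. A typical block of the matrix may then contain almost no information, and a parametric model for its entries is hard to check.

Flynn and Perry [11], building on Bickel and Chen [1], gave a consistency theorem that needs no such model. Suppose that the block means and the average variance are of order $\rho$. They proved that maximizing a profile likelihood recovers almost all labels if $K$ and $L$ are fixed, $n/m$ has a finite positive limit, $\rho\sqrt{mn}\to\infty$, and a Lindeberg condition holds.

Our first contribution is to find the full range in which consistency is possible. Put
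$$
\lambda=\frac{\rho mn}{KL},\qquad H=m\log K+n\log L .
$$
These measure the signal-to-noise ratio of one block and the entropy of the labels. Under the assumptions of Section 4, profile likelihood is consistent exactly when $\rho mn\gg KL+H$. Some procedure is consistent exactly when $\rho mn\min(1,\lambda)\gg H$. For instance, take $m=n$ and $K=L=n^{3/4}$. Profile likelihood then needs $\rho n\gg n^{1/2}$, whereas the true threshold is $\rho n\gg n^{1/4}\sqrt{\log n}$.

Our second contribution is a finite-sample result. We construct an estimator whose row and column errors decay exponentially in two explicit signal-to-noise ratios, and we prove a matching lower bound. No rank condition is imposed on the matrix of block means.

The closest earlier work is that of Even, Giraud and Verzelen [9]. For balanced classes and Gaussian noise of constant variance, they showed that least squares recovers the classes at the separations of Theorem 4.2, up to logarithmic factors in the dimensions. In particular, they found that biclustering is possible when the block means cannot be estimated. We determine the logarithmic factors and the orders of the error exponents, and we remove the assumptions on the noise distribution beyond a second-moment bound. This requires a different estimator, because least squares can fail in this range when the variances are unequal (Remark A.5). The form of our exponent is known from one-way clustering of Gaussian and sub-Gaussian mixtures [8, 13, 15].

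In other related work, Gao et al. [12] showed that $KL+H$ governs estimation of the mean matrix, and Choi, Wolfe and Airoldi [6] studied binary networks with a growing number of classes. Brault, Keribin and Mariadassou [3] treat exponential families with fixed $K$ and $L$. For binary bipartite networks, error rates and exact recovery guarantees appear in [4, 16, 18]. These are efficient methods, but they address much smaller numbers of classes. For example, the balanced square case of [16] assumes $K^2\ll\rho n/\log n$.

Section 2 sets up the problem, and Section 3 explains the results informally. Section 4 states the theorems, Section 5 defines the estimator, and Section 6 discusses limitations. All proofs are in the appendix.

## 2. Estimation problem and criterion functions

Throughout, $K,L\ge2$, the entries of $X$ are independent, and
$$
\mathbb E X_{ij}=\mu_{c_id_j}
$$
for unknown class vectors $c\in[K]^m$ and $d\in[L]^n$. Entries in the same block need not have the same distribution. We write $m_a$ and $n_b$ for the class sizes.

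We identify labelings that differ by a permutation of the labels. The distance between two row labelings is
$$
\operatorname{err}(g,g')=\min_\pi\#\{i:\pi(g_i)\ne g'_i\},
$$
where $\pi$ ranges over permutations, and similarly for columns. An estimator $(\hat g,\hat h)$ is *consistent* if $\operatorname{err}(\hat g,c)/m$ and $\operatorname{err}(\hat h,d)/n$ tend to zero in probability.

For labelings $g\in[K]^m$ and $h\in[L]^n$, let $\Pi_{g,h}$ replace each entry of a matrix by the average over its block. Define $\Pi_h$ on $\mathbb R^n$ in the same way. For a convex function $f$, the profile likelihood criterion of [11] is
$$
F(g,h)=\frac1{mn}\sum_{i,j}f\big(\rho^{-1}[\Pi_{g,h}X]_{ij}\big).
$$
The choice $f(y)=y^2/2$ gives least squares. All norms below are Euclidean or Frobenius norms.

## 3. Heuristic justification

A scaled block mean has variance of order $1/\lambda$. If $\lambda$ is large and there are not too many labelings, then $F$ is uniformly close to its noiseless version, which is maximized at the truth. If $\lambda$ is bounded, the convexity of $f$ turns noise into bias. This bias depends on the labeling and can exceed the signal.

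Differences of rows have no such bias. If two rows share a class, their difference has mean zero, whatever their variances. Otherwise its mean $\eta$ lies in the $L$-dimensional space determined by the column classes. Suppose that the noise has unit variance, that $\|\eta\|^2=D$, and that $q$ other row differences with mean $\eta$ are available. They give an estimate $\hat\eta$ with $\langle\hat\eta,\eta\rangle\approx D$ and $\|\hat\eta\|^2\approx D+L/q$. Testing in the direction $\hat\eta$ should then have error exponent of order
$$
\frac{D^2}{D+L/q}\asymp\min\Big(D,\frac{qD^2}{L}\Big).
$$
This can be large even when $\hat\eta$ is mostly noise.

Two labelings at distance $r$ disagree about a constant multiple of $r$ disjoint pairs of rows. Testing those pairs should multiply the exponent by $r$, which pays for the number of labelings at that distance. A proof must also handle heavy tails, the reuse of training rows, and the unknown column classes.

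## 4. Rigorous theoretical results

### 4.1. Assumptions

For the asymptotic result, fix a sequence $(m,n,K,L,\rho)$ indexed by $n$, with
$$
m\ge6K,\quad n\ge6L,\quad 0<\rho\le1,\quad \log K=O(L),\quad\log L=O(K).
$$
Fix a compact interval $I$ of positive length. Call a sequence of block models *regular* if, for some $\varepsilon>0$ and all large $n$, the following hold.

- **(R1)** Every $\mu_{ab}/\rho$ lies in $I$.
- **(R2)** $\min_a m_a\ge\max(3,\varepsilon m/K)$ and $\sum_am_a^2\le m^2/(\varepsilon K)$, and likewise for columns.
- **(R3)** $\sum_j(\mu_{ad_j}-\mu_{a'd_j})^2\ge\varepsilon\rho^2n$ for $a\ne a'$, and $\sum_i(\mu_{c_ib}-\mu_{c_ib'})^2\ge\varepsilon\rho^2m$ for $b\ne b'$.
- **(R4)** $\operatorname{Var}X_{ij}\le\rho/\varepsilon$ for all $i,j$.

For fixed $K$ and $L$, (R1)–(R3) follow from the assumptions of [11]. The requirements $\log K=O(L)$ and $\log L=O(K)$ cost nothing, because (R1) and (R3) imply them by a packing bound.

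### 4.2. Consistency

**Theorem 4.1.**

(i) *Let $f:\mathbb R\to\mathbb R$ be convex and Lipschitz, with $f''$ continuous and positive on $I$. The maximizers of $F$ are consistent on every regular sequence if and only if*
$$
\frac{\rho mn}{KL+H}\to\infty. \tag{1}
$$
*Sufficiency needs (R4) only on average over the entries. It also holds for maximizers over any set of labelings that contains $(c,d)$.*

(ii) *There is an estimator that is consistent on every regular sequence if and only if*
$$
\frac{\rho mn\,\min(1,\lambda)}{H}\to\infty. \tag{2}
$$

Part (i) contains the consistency theorem of [11], with its sparsity condition read as a limit. In that setting, (1) reduces to $\rho\sqrt{mn}\to\infty$, and every candidate block contains a fixed fraction of the entries. Choose $I$ to contain the limiting scaled means in its interior. By (8) below, all scaled block means then lie in $I$ with probability tending to one. We may therefore replace $f$ outside $I$ by its tangent lines, which makes it Lipschitz. The Lindeberg condition is not needed.

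### 4.3. Finite-sample bounds

We now drop the assumptions of Section 4.1. Fix integers $m_0,n_0\ge3$ and positive numbers $\sigma,D_r,D_c$. Assume that all row classes have at least $m_0$ members, that all column classes have at least $n_0$, and that
$$
\sum_j(\mu_{ad_j}-\mu_{a'd_j})^2\ge\sigma^2D_r\quad(a\ne a'),\qquad
\sum_i(\mu_{c_ib}-\mu_{c_ib'})^2\ge\sigma^2D_c\quad(b\ne b'). \tag{3}
$$
Assume also one of the following.

- **(N1)** $\mathbb EX_{ij}^2\le\sigma^2$ for all $i,j$.
- **(N2)** $\mathbb E\exp\{t(X_{ij}-\mathbb EX_{ij})\}\le\exp(t^2\sigma^2/2)$ for all $i,j,t$.

Condition (N1) covers Bernoulli and Poisson data with means of order $\rho\le1$, with $\sigma^2\asymp\rho$. Condition (N2) allows arbitrarily large means. Define
$$
s_r=\min\Big(D_r,\frac{m_0D_r^2}{L}\Big),\qquad s_c=\min\Big(D_c,\frac{n_0D_c^2}{K}\Big).
$$

**Theorem 4.2.** *There is an absolute constant $C$ such that, if $s_r\ge C\log(m/m_0)$ and $s_c\ge C\log(n/n_0)$, the estimator of Section 5 satisfies*
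$$
\mathbb E\operatorname{err}(\hat g,c)\le m\,e^{-s_r/C},\qquad
\mathbb E\operatorname{err}(\hat h,d)\le n\,e^{-s_c/C}.
$$

When $m_0\asymp m/K$ and $n_0\asymp n/L$, the hypotheses read
$$
D_r\gtrsim\log K+\sqrt{KL\log K/m},\qquad D_c\gtrsim\log L+\sqrt{KL\log L/n}.
$$
The row bound does not depend on the column error rate. If also $s_r\ge2C\log m$, the rows are recovered exactly with probability at least $1-1/m$, even when many columns are misclassified.

For the lower bound, consider a family $\{P_t:|t|\le w\}$ in which $P_t$ has mean $\mu_0+\sigma t$ and
$$
\mathrm{KL}(P_t,P_{t'})\le A(t-t')^2. \tag{4}
$$
Gaussian distributions of variance $\sigma^2$ satisfy (4) and (N2) for every $w$. For $\rho\le1$, Bernoulli and Poisson distributions with means in $[\rho/4,\rho/2]$ satisfy (4) and (N1), with $\sigma^2=\rho$, $w=\sqrt\rho/8$ and $A=8$.

**Theorem 4.3.** *For each $A\ge4$ there is a constant $C_A$ with the following property. Suppose that (4) holds and*
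$$
\log K\le AL,\quad\log L\le AK,\quad \frac m{AK}\le m_0\le\frac m{2K},\quad n_0\le\frac nL,\quad D_r\le\frac{w^2n}{C_A},\quad D_c\le\frac{w^2m}{C_A}.
$$
*Consider the block models with entry distributions in $\{P_t\}$ that satisfy (3) and the class size bounds. Over these models, every estimator has*
$$
\sup\mathbb E\operatorname{err}(\hat g,c)\ge C_A^{-1}m\,e^{-C_As_r}.
$$
*If $s_r\le(\log K)/C_A$, the supremum is at least $m/C_A$.*

Transposing gives the corresponding statement for columns. In this range, both the hypotheses and the exponents of Theorem 4.2 are therefore optimal up to constants.

## 5. Tournament algorithm

We describe the row estimator. The column estimator is obtained by transposing $X$. Every arbitrary choice below is made by a fixed rule. With the absolute constants $\kappa_0$ and $C_1$ of Lemma A.1, set
$$
q=\lfloor m_0/3\rfloor,\qquad
\kappa=\min\Big(\kappa_0,\frac{qD_r}{64C_1L}\Big),\qquad
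\tau=\frac{\kappa D_r}{128},\qquad \alpha=\frac{\tau}{2016}. \tag{5}
$$
Since $q\ge m_0/5$, we have $\alpha\ge s_r/C_2$ for an absolute constant $C_2$.

### 5.1. Testing one pair of rows

Under (N1), let $\phi(y)=\operatorname{sign}(y)\log(1+|y|+y^2/2)$, the influence function of Catoni [5]. Under (N2), let $\phi(y)=y$.

Given numbers $Y_1,\dots,Y_N$, put
$$
\bar x=\frac1{\sqrt N}\sum_eY_e,\qquad y_k=\frac1k\sum_e\phi\Big(\frac{kY_e}{\sqrt N}\Big),\quad k=1,2,\dots.
$$
Take the least $k$ for which $\bigcap_{k'\ge k}[y_{k'}-k',y_{k'}+k']$ is nonempty, and let $\tilde x$ be the midpoint of this intersection. Such a $k$ exists because the sequence $y_k$ is bounded. This use of intersecting intervals follows Devroye et al. [7].

Let $\hat x$ be the point of $[\tilde x-\kappa^{-1/2},\tilde x+\kappa^{-1/2}]$ nearest to $\bar x$. We call $v=\kappa\hat x$ the *shrunken mean*. It combines the light tails of $\tilde x$ with a bias small enough to be summed over many blocks.

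The *pair test* takes a vector $W\in\mathbb R^n$, training vectors $W^1,\dots,W^q$, and a column labeling $h$. For each label $l$ in use, let $v_l$ be the shrunken mean of the $N_l$ training entries in columns with that label. Set $u_j=v_l/\sqrt{N_l}$ when $h_j=l$. The test rejects if
$$
\sum_j\phi(u_jW_j)\ge\|u\|^2/2+\tau .
$$

### 5.2. Comparing labelings

Call a row labeling *admissible* if each of its $K$ classes has at least $m_0$ members. For each admissible $g$, fix a division of the rows into three *parts* that splits every class as evenly as possible. Each part contains at least $q$ rows from every class, and at least a fifth of every class.

For each part $U$ of $g$, Section 5.3 supplies a list $\mathcal H(g,U)$ of at most $e^{5\alpha}$ column labelings. The list is computed from the rows in $U$ only.

A labeling *joins* two rows if it gives them the same label, and *splits* them otherwise. Each unordered pair of distinct admissible labelings plays one duel.

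1. Find a maximal family of disjoint row pairs joined by the first labeling and split by the second. Do the same with the roles reversed, and keep the larger family. Name the labelings so that $g$ joins these pairs and $g'$ splits them.
2. Choose a part $U$ of $g'$ that is disjoint from at least a third of the pairs, and keep only those pairs. This is possible because each pair misses some part.
3. Divide each class of $g'$, with $U$ removed, into *cells* of between $2q$ and $4q$ rows. Keep a maximal subfamily of pairs that covers at most $q$ rows in each cell. In each cell, designate and order $q$ uncovered *training rows*.
4. For each remaining pair $(i,i')$, put $W=(X_{i\cdot}-X_{i'\cdot})/(2\sigma)$. Form $W^1,\dots,W^q$ in the same way from corresponding training rows of the cells of $i$ and $i'$. *Flag* the pair if the pair test rejects for some $h\in\mathcal H(g',U)$.
5. If at least half the pairs are flagged, $g'$ wins. Otherwise $g$ wins.

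Steps 1–3 do not use the data. Let $\operatorname{rad}(g)$ be the largest distance from $g$ to a labeling that beats it, or zero if there is none. The estimator $\hat g$ minimizes $\operatorname{rad}$. This way of building an estimator from tests is due to Le Cam [14] and Birgé [2].

### 5.3. The lists of column labelings

Given $g$ and $U$, transpose the submatrix with rows in $U$ and run the tournament of Section 5.2 on it. In this run, replace $(m,K,L,m_0,D_r)$ by $(n,L,K,n_0,D_c/5)$, and let every list consist of the single labeling $g|_U$. The output is a column labeling $\tilde h$. Write $\beta$ for the value of $\alpha$ in this run, so that $\beta\ge s_c/(25C_2)$. Set
$$
\mathcal H(g,U)=
\begin{cases}
\{\tilde h\},&\alpha\le ne^{-\beta},\\
\{h:\operatorname{err}(h,\tilde h)\le2\alpha/\beta\},&\alpha>ne^{-\beta}.
\end{cases}
$$
The second case allows the row error to be much smaller than the column error.

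## 6. Discussion

We have characterized when biclustering is possible under second-moment assumptions. Profile likelihood reaches this threshold when $\lambda\to\infty$. When $\lambda$ is bounded it can fail, although consistent estimation may still be possible.

The results have several limitations. The tournament takes exponential time, and the low-degree bounds of [9] suggest that efficient methods cannot reach its threshold when there are many classes. It also needs the parameters of Section 4.3, although in Theorem 4.1(ii) only $K$, $L$ and $\rho$ must be known. The constants in the exponents are not sharp. For growing $K$ and $L$, Theorem 4.1(i) covers the usual entropy functions only after they are continued linearly outside $I$. Finally, we do not determine the threshold in Theorem 4.1(ii) when only the average variance is bounded.

## Appendix A. Proofs

The letter $C$ denotes constants that may change from line to line. In Sections A.1–A.3 they are absolute.

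### A.1. The pair test

Call a variable $Y$ *standard* if it satisfies the assumed condition, (N1) or (N2), with $\sigma=1$. The entries of the vectors formed in step 4 are standard. For standard $Y$ and real $u$,
$$
\mathbb E\exp\{\pm\phi(uY)\}\le\exp(\pm u\,\mathbb EY+u^2/2). \tag{6}
$$
Under (N2) this is the assumption. Under (N1) it holds because $\phi$ is odd and $e^{\phi(y)}\le1+y+y^2/2$.

**Lemma A.1.** *There are absolute constants $\kappa_0,C_1>0$ with the following property. Let $Y_1,\dots,Y_N$ be independent and standard, and let $x=N^{-1/2}\sum_e\mathbb EY_e$. For $0<\kappa\le\kappa_0$, the shrunken mean satisfies*
$$
\mathbb E\exp(v^2-vx)\le\exp(C_1\kappa^2-\kappa x^2/4).
$$

*Proof.* By (6) and Markov's inequality, $\Pr(|y_k-x|>k)\le2e^{-k^2/2}$. If $|y_{k'}-x|\le k'$ for all $k'\ge k$, then $\tilde x$ and $x$ both lie in $[y_k-k,y_k+k]$. Hence $Z=\tilde x-x$ satisfies
$$
\Pr(|Z|>2k)\le3e^{-k^2/2},
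$$
and so $\mathbb Ee^{Z^2/C}\le2$.

We have $\mathbb E\bar x=x$ and $\operatorname{Var}\bar x\le1$. The point $\hat x$ lies between $\tilde x$ and $\bar x$, and
$$
|\hat x-\bar x|=(|\bar x-\tilde x|-\kappa^{-1/2})_+\le\sqrt\kappa\,(\bar x-\tilde x)^2.
$$
It follows that $\zeta=\sqrt\kappa(\hat x-x)$ satisfies
$$
|\mathbb E\zeta|\le C\kappa,\qquad\mathbb E\zeta^2\le C\kappa,\qquad\zeta^2\le2+2\kappa Z^2.
$$
The last bound and the inequality $e^t\le1+te^t$ give
$$
\zeta^2e^{3\zeta^2}\le e^6\big\{\zeta^2+6\kappa Z^2(2+2\kappa Z^2)e^{6\kappa Z^2}\big\}.
$$
For small $\kappa_0$ we conclude that $\mathbb E\zeta^2e^{3\zeta^2}\le C\kappa$. Also $\mathbb E\zeta^4e^{3\zeta^2}\le C$.

Put $y=\sqrt\kappa\,x$ and $R=2\kappa\zeta^2-y\zeta$. For $\kappa\le1/8$,
$$
v^2-vx=\kappa(y+\zeta)^2-y(y+\zeta)\le-\tfrac34y^2+R.
$$
Moreover, $|R|\le y^2/8+3\zeta^2$ and $R^2\le8\kappa^2\zeta^4+2y^2\zeta^2$. Using $e^R\le1+R+R^2e^{|R|}/2$, we obtain
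$$
\begin{aligned}
\mathbb Ee^R&\le1+C\kappa^2+C\kappa|y|+Ce^{y^2/8}(\kappa^2+\kappa y^2)\\
&\le e^{y^2/8}\big\{1+C_1\kappa^2+(1/8+C_1\kappa)y^2\big\}.
\end{aligned}
$$
Decrease $\kappa_0$ so that $C_1\kappa_0\le1/4$. Then $\mathbb Ee^R\le\exp(C_1\kappa^2+y^2/2)$, which proves the lemma. ∎

**Lemma A.2.** *Suppose that all entries of $W,W^1,\dots,W^q$ are independent and standard. Let $\psi$ be the conditional probability, given the training vectors, that the pair test does not reject.*

(a) *If $\mathbb EW=0$, then $1-\psi\le e^{-\tau}$.*

(b) *If all $q+1$ vectors have mean $\eta$ and $\|\Pi_h\eta\|^2\ge D_r/8$, then $\mathbb E\psi^q\le e^{-q\tau}$.*

*Proof.* Part (a) follows from (6) and Markov's inequality. In case (b), the same argument with the opposite sign gives
$$
\psi\le\exp(\tau+\|u\|^2-\langle u,\eta\rangle).
$$
Let $x_l$ be $\sqrt{N_l}$ times the average of $\eta$ over the columns with label $l$. Then
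$$
q(\|u\|^2-\langle u,\eta\rangle)=\sum_l(v_l^2-v_lx_l),\qquad\sum_lx_l^2=q\|\Pi_h\eta\|^2.
$$
The $v_l$ are independent, so Lemma A.1 and (5) yield
$$
\mathbb E\psi^q\le\exp\Big(q\tau+C_1L\kappa^2-\frac{\kappa qD_r}{32}\Big)\le\exp\Big(q\tau-\frac{\kappa qD_r}{64}\Big)=e^{-q\tau}.\qquad∎
$$

### A.2. The tournament

The next result uses no column separation and allows any $n_0\ge1$.

**Proposition A.3.** *Suppose that $\alpha\ge\log K$. Run the tournament with any lists $\mathcal H(g,U)$ that have size at most $e^{5\alpha}$ and use only the rows in $U$. Let $\mathcal G$ be the event that each of the three lists $\mathcal H(c,U)$ contains some $h$ with $\operatorname{err}(h,d)\le n_0/8$. Then*
$$
\mathbb E\exp\{\alpha\operatorname{err}(\hat g,c)\mathbf 1_{\mathcal G}\}\le\exp(me^{-\alpha}).
$$

*Proof.* **Number of pairs.** Consider a duel between labelings at distance $r$. After deleting the rows covered by the two maximal families of step 1, the labelings induce the same partition. The larger family therefore has at least $r/4$ pairs, and at least $r/12$ survive step 2.

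Suppose that $p$ pairs survive step 3. The two rows of a pair lie in different cells, so each discarded pair meets a cell with exactly $q$ covered rows. There are at most $2p/q$ such cells, each with at most $3q$ uncovered rows. Thus at most $6p$ pairs are discarded, and $p\ge r/84$.

**The truth joins the pairs.** Condition on all rows outside the $p$ pairs. This fixes the list and the training vectors. By Lemma A.2(a), the flags are independent, and each has probability at most $e^{5\alpha-\tau}\le e^{-\tau/2}$. So $c$ loses with probability at most $2^pe^{-\tau p/4}$.

**The truth splits the pairs.** Condition on the rows in $U$. On $\mathcal G$ the list contains some $h$ with $\operatorname{err}(h,d)\le n_0/8$, so it suffices to treat this case. Fix such an $h$, with its labels optimally matched to $d$.

For each pair, $\eta=\mathbb EW$ is constant on the true column classes. Hence $\|\eta\|^2\ge D_r/4$ and $\max_j\eta_j^2\le\|\eta\|^2/n_0$. Let $\eta'_j$ be the value of $\eta$ on the true class numbered $h_j$. Then
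$$
\|\eta-\Pi_h\eta\|^2\le\|\eta-\eta'\|^2\le\frac{n_0}{8}\cdot\frac{4\|\eta\|^2}{n_0}=\frac{\|\eta\|^2}2.
$$
Thus $\|\Pi_h\eta\|^2\ge D_r/8$, and Lemma A.2(b) applies.

We now use Finner's inequality [10]. It states that if nonnegative functions $\psi_e$ depend on independent random elements, and each element enters at most $q$ of the functions, then
$$
\mathbb E\prod_e\psi_e\le\prod_e(\mathbb E\psi_e^q)^{1/q}.
$$
Given all training rows, the tests that use $h$ are independent. The training rows of each cell serve at most $q$ pairs. Hence any $k$ specified pairs are all unflagged with probability at most $e^{-\tau k}$, and $c$ loses with probability at most $2^pe^{-\tau p/2}$.

**Conclusion.** Since $\tau\ge8\log2$, the two cases give, for each admissible $g$ at distance $r\ge1$ from $c$,
$$
\Pr(g\text{ beats }c,\ \mathcal G)\le e^{-\tau p/8}\le e^{-3\alpha r}. \tag{7}
$$
If $\hat g\ne c$, one of them beats the other. Therefore
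$$
\operatorname{err}(\hat g,c)\le\max\{\operatorname{rad}(\hat g),\operatorname{rad}(c)\}=\operatorname{rad}(c).
$$
At most $(mK)^r/r!$ labelings lie at distance $r$ from $c$. By (7),
$$
\mathbb E\exp\{\alpha\operatorname{rad}(c)\mathbf 1_{\mathcal G}\}\le1+\sum_{r\ge1}\frac{(mKe^{-2\alpha})^r}{r!}\le\exp(me^{-\alpha}).\qquad∎
$$

### A.3. Proof of Theorem 4.2

Note that $m/m_0\ge K\ge2$ and $n/n_0\ge L\ge2$. If the constant in the theorem is large enough, then
$$
\alpha\ge\log(25K),\qquad\beta\ge\log(16n/n_0)\ge\max(1,\log L).
$$

We first check the list sizes. When $\alpha>ne^{-\beta}$, each list has size at most
$$
\sum_{r\le2\alpha/\beta}\frac{(nL)^r}{r!}\le e^{4\alpha}\sum_{r\ge0}\frac{(nLe^{-2\beta})^r}{r!}\le\exp(4\alpha+ne^{-\beta})\le e^{5\alpha}.
$$

Next, let $U$ be a part of $c$. It contains at least a fifth of every row class, so the column separation in the submatrix is at least $\sigma^2D_c/5$. The transposed tournament is given the correct labeling $c|_U$, so its event $\mathcal G$ always holds. By Proposition A.3 and Markov's inequality,
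$$
\beta\operatorname{err}(\tilde h,d)\le ne^{-\beta}+\alpha
$$
with probability at least $1-e^{-\alpha}$. If $\alpha\le ne^{-\beta}$, this gives $\operatorname{err}(\tilde h,d)\le2ne^{-\beta}\le n_0/8$. Otherwise it gives $d\in\mathcal H(c,U)$.

For the row tournament we therefore have $\Pr(\mathcal G^c)\le3e^{-\alpha}$. Proposition A.3 and Jensen's inequality give
$$
\mathbb E\operatorname{err}(\hat g,c)\le me^{-\alpha}/\alpha+3me^{-\alpha}\le me^{-\alpha/2}.
$$
Since $\alpha\ge s_r/C_2$, the row bound follows. The column bound is symmetric. ∎

### A.4. Proof of Theorem 4.3

Constants in this section depend only on $A$. We reduce the problem to testing the label of one row, as in [17], and use a hypercube prior on the means, as in [8].

**Lemma A.4.** *There is $\delta=\delta(A)\in(0,1)$ with the following property. Suppose that $\log K\le AL$, $\log L\le AK$, and $K/2\le K'\le K$. Then some matrix in $[-1,1]^{K'\times L}$ has rows at mutual distance at least $\delta\sqrt L$ and columns at mutual distance at least $\delta\sqrt K$.*

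*Proof.* By the volume formula for a ball, two independent uniform points of $[-1,1]^N$ are within distance $t\sqrt N$ with probability at most $(3t)^N$. A uniform random matrix therefore fails with probability at most $K^2(3\delta)^L+L^2(5\delta)^{K/2}$. This is less than one for small $\delta$. ∎

**The models.** Make the column classes as equal as possible, so that their sizes lie in $[n/(2L),2n/L]$. Give each row class $m_*=\lfloor m/(2K)\rfloor$ fixed *anchor* rows. Then $m_*\ge\max\{m_0,m/(4K)\}$. Put $K_0=\lfloor K/2\rfloor+1$, and give the remaining rows independent uniform labels in $[K_0]$. There are at least $m/2$ such *free* rows, and $\mathbb E\sum_am_a^2\le9m^2/K$.

Take a matrix from Lemma A.4 with $K'=\lceil K/2\rceil$. Repeat its first row to obtain a $K\times L$ matrix $Q$ whose first $K_0$ rows are equal. For $\theta\in[-1,1]^{K_0\times L}$, give block $(a,l)$ the distribution with parameter
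$$
t_{al}=\frac w2Q_{al}+\gamma\theta_{al}\mathbf 1\{a\le K_0\},\qquad\gamma^2=\frac{2D_r}{\delta^2n}.
$$
For large $C_A$ we have $\gamma\le\delta w/8$, so $|t_{al}|\le w$.

Call $\theta$ *separated* if its rows are at mutual distance at least $\delta\sqrt L$. In that case (3) holds among the first $K_0$ classes by the choice of $\gamma$. All other pairs of rows of $[t_{al}]$ are at distance at least $\delta w\sqrt L/4$, and all pairs of columns are at distance at least $\delta w\sqrt K/4$. For large $C_A$, this gives the rest of (3).

**Reduction to one row.** Give $\theta$ a prior independent of the labels. Fix a free row $i$. Let $e_*$ be the Bayes error for guessing $c_i$ from the data and all the other labels.

Given an estimator $\hat g$, put $r=\operatorname{err}(\hat g,c)$, and let $\pi$ attain this distance. Let $\hat\pi$ minimize the number of mismatches on the anchors. Both permutations have at most $r$ anchor mismatches, so $\pi^{-1}(a)\ne\hat\pi^{-1}(a)$ for at most $2r/m_*$ classes $a$. By Cauchy–Schwarz, $\hat\pi\circ\hat g$ mislabels at most
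$$
r+\Big(\frac{2r}{m_*}\sum_am_a^2\Big)^{1/2}
$$
rows. Taking expectations gives $me_*/2\le10\sqrt{m\,\mathbb Er}$, that is, $\mathbb Er/m\ge e_*^2/400$.

Let $J$ bound the Kullback–Leibler divergence between the laws of the observations under any two values of $c_i$. The Bretagnolle–Huber and Fano inequalities give
$$
e_*\ge\tfrac14e^{-J},\qquad e_*\ge1-\frac{J+\log2}{\log K_0}.
$$
If $J\le(\log K)/8$, then $J\le(\log K_0)/4$, and so $e_*\ge1/6$. Here we use the first inequality for $K_0\le3$ and the second for $K_0\ge4$.

**First prior.** Fix a separated $\theta$, which exists by Lemma A.4. By (4), we may take $J=4A\gamma^2n\le CD_r$.

**Second prior.** Let the $\theta_{al}$ be independent uniform signs. By Hoeffding's inequality, $\theta$ is separated except with probability $K^2e^{-L/8}$. We claim that we may take $J\le Cm_0D_r^2/L$.

Fix $l$, and consider the $N$-fold products of the two distributions with parameters $wQ_{1l}/2\pm\gamma$. Write their densities, relative to their average $\bar P$, as $1\pm\chi$. Put $\Lambda=\log\{(1+\chi)/(1-\chi)\}$. Their symmetrized divergence is
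$$
S(N)=\int2\chi\Lambda\,d\bar P\le8A\gamma^2N.
$$
We need two facts.

- The posterior mean of the sign after $N$ observations is $\chi$. Since $\chi\Lambda\ge2\chi^2$, its second moment is at most $S(N)/4$.
- For $|z|\le1$, concavity of the logarithm gives $|\log(1+z\chi)|\le|z||\Lambda|$. The symmetrized divergence between the densities $1+z\chi$ and $1+z'\chi$ is therefore at most $(z^2+z'^2)S(N)$.

Condition on the labels and entries of all rows other than $i$. The signs remain independent, with posterior means $z_{al}$. Each class has expected size at most $3m/K$, so the first fact gives $\mathbb Ez_{al}^2\le6A\gamma^2n_lm/K$. By the second fact and the chain rule, the divergence between $c_i=a$ and $c_i=a'$ is at most
$$
\sum_l\mathbb E(z_{al}^2+z_{a'l}^2)\,S(n_l)\le C\gamma^4\frac{mn^2}{KL}\le C\frac{m_0D_r^2}{L}.
$$
This proves the claim.

**Combining the priors.** For a constant $C'\ge1$, the first prior bounds the worst-case value of $\mathbb Er/m$ below by $e^{-C'D_r}/C'$. It gives the bound $1/C'$ when $D_r\le(\log K)/C'$. The second prior gives the same bounds with $m_0D_r^2/L$ in place of $D_r$, after subtracting $K^2e^{-L/8}$ for the unseparated $\theta$.

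Fix a small constant $\nu\in(0,1)$. If $s_r\ge\nu D_r$ or $D_r\le(\log K)/C'$, the first prior proves both assertions. Otherwise,
$$
s_r=m_0D_r^2/L<D_r<\nu L,\qquad\log2\le\log K<C'D_r.
$$
For small enough $\nu$, it follows that $2\log K+C's_r+\log(2C')\le L/8$. The subtracted term is then at most $e^{-C's_r}/(2C')$, and the second prior proves both assertions. ∎

In the second assertion of Theorem 4.3, we may further require $\sum_am_a^2\le Cm^2/K$. For large $C$, Markov's inequality shows that this discards at most half of the constant lower bound. We use this version below.

### A.5. Proof of Theorem 4.1

**Sufficiency in (ii).** Choose $\varepsilon_n\to0$ so slowly that $\varepsilon_n^6$ times the ratio in (2) still diverges. Use the estimator for (N1) with
$$
\sigma^2=\frac{2\rho}{\varepsilon_n},\qquad D_r=\frac{\varepsilon_n^2\rho n}2,\qquad m_0=\max\big(3,\lceil\varepsilon_nm/K\rceil\big),
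$$
and with $D_c$ and $n_0$ defined symmetrically. Every regular sequence eventually satisfies the assumptions of Section 4.3 with these values. Moreover,
$$
s_r\ge\tfrac14\varepsilon_n^5\rho n\min(1,\lambda)\gg\varepsilon_n^{-1}\log K,
$$
while $\log(m/m_0)\le\log(K/\varepsilon_n)$. The same holds for columns, so Theorem 4.2 gives consistency.

**Necessity in (ii).** If (2) fails, then after transposing if necessary, $\rho n\min(1,\lambda)=O(\log K)$ along a subsequence. Apply Theorem 4.3 to Gaussian distributions with variance $\sigma^2=\rho$ and means in $\rho I$, so that $w=\sqrt\rho\,|I|/2$. Take
$$
m_0=\lfloor m/(2K)\rfloor,\quad n_0=\lfloor n/L\rfloor,\quad D_r=\varepsilon\rho n,\quad D_c=\varepsilon\rho m.
$$
For a small fixed $\varepsilon$, the hypotheses hold and
$$
s_r\le\varepsilon\rho n\min(1,\lambda)\le(\log K)/C_A
$$
along the subsequence. For any estimator, we thus obtain a regular sequence on which its expected row error proportion does not tend to zero.

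**Sufficiency in (i).** Put $\Theta=\mathbb EX/\rho$ and $\xi=X/\rho-\Theta$. The averaged form of (R4) gives $\mathbb E\|\xi\|^2\le mn/(\varepsilon\rho)$.

The sum $\sum_{ij}|[\Pi_{g,h}\xi]_{ij}|$ is the maximum of $\langle S,\xi\rangle$ over sign matrices $S$ that are constant on the blocks of $(g,h)$. As $(g,h)$ varies, there are at most $e^{KL+H}$ such matrices. Symmetrize with independent random signs, and apply the sub-Gaussian maximal inequality conditionally on $\xi$. This gives
$$
\mathbb E\max_{g,h}\frac1{mn}\sum_{i,j}|[\Pi_{g,h}\xi]_{ij}|
\le\frac{2\sqrt{2(KL+H)}\;\mathbb E\|\xi\|}{mn}
\le\sqrt{\frac{8(KL+H)}{\varepsilon\rho mn}}. \tag{8}
$$

Let $G$ be the criterion $F$ evaluated at $\mathbb EX$. Since $f$ is Lipschitz, (1) and (8) give $\max|F-G|\to0$ in probability. Expanding $f$ around each block mean gives
$$
G(c,d)-G(g,h)\ge\frac{\min_If''}{2mn}\,\|\Theta-\Pi_{g,h}\Theta\|^2.
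$$
Therefore $F(\hat g,\hat h)\ge F(c,d)$ implies $\|\Theta-\Pi_{\hat g,\hat h}\Theta\|^2=o_P(mn)$.

Take a maximal family of disjoint row pairs joined by $\hat g$ and split by $c$, and let $p$ be its size. By (R3), each pair contributes at least $\varepsilon n/2$ to this squared norm. Thus $p=o_P(m)$.

Delete these $2p$ rows. Each label of $\hat g$ is now confined to one true class, and at most $2pK/(\varepsilon m)$ true classes have become empty. Since there are only $K$ labels, at most that many classes contain more than one label. By (R2) and Cauchy–Schwarz,
$$
\operatorname{err}(\hat g,c)\le2p+\sqrt{2pm}/\varepsilon=o_P(m).
$$
The same argument applies to columns.

**Necessity in (i).** Suppose that (1) fails. By (ii), we may assume that $\rho mn/H\to\infty$. Then $\lambda$ is bounded along a subsequence, to which we restrict attention. Since $\rho m\to\infty$, we have $K\ge\rho m/\lambda\to\infty$.

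Make the column classes as equal as possible. Give $\lfloor K/2\rfloor$ *small* row classes $\lfloor m/(2K)\rfloor$ members each, and divide the remaining rows evenly among the other classes. Choose means satisfying (R1) and (R3) by Lemma A.4. Let the entries be Gaussian with variance $V\rho$, where $V$ is a constant chosen below. This sequence is regular.

For a labeling $(g,h)$ with class sizes $m'_k$ and $n'_l$, put
$$
\Psi(g,h)=(KLmn)^{-1/2}\sum_{k,l}\sqrt{m'_kn'_l}.
$$
If $\operatorname{err}(g,c)\le\nu m$, some $\lfloor K/2\rfloor$ labels together hold at most $(1/4+\nu)m$ rows. For a small fixed $\nu>0$ and large $K$, Cauchy–Schwarz gives
$$
\Psi(g,h)\le\sqrt{\lceil K/2\rceil/K}\,\big(\sqrt{1/4+\nu}+\sqrt{3/4-\nu}\big)\le0.97.
$$
In contrast, let $(g^\circ,h^\circ)$ have class sizes as equal as possible. Their relative deviations from the average have mean zero and mean square at most $1/144$, because $m/K$ and $n/L$ are at least 6. The inequality $\sqrt{1+y}\ge1+y/2-y^2/2$ gives
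$$
\Psi(g^\circ,h^\circ)\ge(1-1/288)^2>0.99.
$$

The function $f$ has finite limiting slopes $a_-<a_+$. Put $a=(a_+-a_-)/\sqrt{2\pi}$. For standard normal $Z$, there is a constant $C_f$ such that
$$
|\mathbb Ef(t+\omega Z)-a\omega|\le a\omega/200+C_f\qquad(t\in I,\ \omega\ge0).
$$
The scaled mean of block $(k,l)$ has standard deviation $\omega=\{V/(\rho m'_kn'_l)\}^{1/2}$. The average of these values, weighted by block size, is $\Psi\sqrt{V/\lambda}$. Whenever $\operatorname{err}(g,c)\le\nu m$, it follows that
$$
\mathbb EF(g^\circ,h^\circ)-\mathbb EF(g,h)\ge0.01\,a\sqrt{V/\lambda}-2C_f\ge1,
$$
provided that $V$ is large enough.

Finally, each $F(g,h)$ is a Lipschitz function of the standardized noise, with constant $O(\sqrt{V/(\rho mn)})$. Gaussian concentration over the $e^H$ labelings gives
$$
\max|F-\mathbb EF|=O_P\big(\sqrt{H/(\rho mn)}\big)=o_P(1).
$$
With probability tending to one, every maximizer therefore misclassifies more than $\nu m$ rows. ∎

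**Remark A.5.** Least squares, which corresponds to $f(y)=y^2/2$, also fails on a regular sequence when $\lambda$ is bounded. Use the last construction, but remove the noise from the small classes.

Let $\Phi(g)$ be the average, over the $K$ labels, of the fraction of noisy rows with that label, counting empty labels as zero. Then
$$
\mathbb E\|\Pi_{g,h}\xi\|^2/(mn)\le V\Phi(g)/\lambda,
$$
with equality if $h$ uses all $L$ labels. If $\operatorname{err}(g,c)\le\nu m$, then $\Phi(g)\le\lceil K/2\rceil/K+16\nu\le0.6$ for small $\nu$ and large $K$. On the other hand, $\Phi(g^\circ)\ge(3/4)(6/7)>0.64$.

The quantity $\sqrt{2F}$ differs from $\|\Pi_{g,h}\xi\|/\sqrt{mn}$ by at most $\max_{t\in I}|t|$. By Gaussian concentration, the latter is uniformly within $o_P(1)$ of its root mean square. For large $V$, the labeling $(g^\circ,h^\circ)$ again has a higher criterion value than every labeling near the truth, with probability tending to one.
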